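# Finite-Time Ratio Consensus over Random Digraphs: Observability from Every Node at the Connectivity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines the running time on random networks of finite-time exact ratio consensus (FTERC), the averaging step of ADMM-based resource allocation over digraphs. Each directed link among $n$ nodes is present independently with probability $p\le 1/2$. Each node puts on its outgoing links a common positive weight, determined by its label and out-degree. We prove that, for large $n$ and outside an event of probability at most $n^{-1/13}$, strong connectivity implies that no right eigenvector of the column stochastic weight matrix has a zero entry. The network is then observable from every single node, and FTERC uses $n$ samples at every node, the largest number possible. With high probability, this already holds at the moment when a randomly growing digraph becomes strongly connected. The observability result also covers the adjacency matrix and the out-degree Laplacian.

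**Index Terms—** Finite-time consensus, digraphs, observability, sparse random matrices, resource allocation

## I. Introduction

Distributed resource allocation over a directed graph (digraph) can be reduced to repeated averaging. Jiang, Doostmohammadian and Charalambous [1] do so with the alternating direction method of multipliers (ADMM), and they compute each average by finite-time exact ratio consensus (FTERC) [2]–[4]. Their rate is stated in ADMM iterations. After a start-up phase, one iteration costs $t_{\max}$ consensus steps, where $t_{\max}\le n$ is the largest degree of the minimal polynomials attached to the $n$ nodes. The communication cost therefore depends on an algebraic question: how large are these degrees on a typical network? The degree at a node equals $n$ exactly when the network is observable from that node alone.

Two lines of research address single-node observability and its dual, controllability: *(i)* structural results, in which the weights are free parameters, and *(ii)* random matrix results, in which the graph dictates the weights.

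In the first line, a strongly connected digraph with self-loops is observable from any node for generic weights [5], [6]. This does not cover the weights used in practice. These are computed from degrees, and many of them coincide.

In the second line, O'Rourke and Touri [7] proved Godsil's conjecture that almost all graphs are controllable. Eigenvectors of undirected random graphs have no zero entries at constant edge probability [8], and at average degrees above a sufficiently large power of $\log n$ [9]. The dense undirected Laplacian is studied in [10]. The closest result for digraphs is due to Luh and O'Rourke [11], who obtain controllability from a single vertex for the adjacency matrix at constant edge probability. Near the connectivity threshold, [12], [13] settle invertibility, which concerns one prescribed eigenvalue.

In this work, we show that for every edge probability $p\le1/2$, a large random digraph is unlikely to be strongly connected without being observable from every node (Theorem 1). To our knowledge, this is the first result of this kind that reaches the connectivity threshold, and the first for the stochastic and Laplacian matrices of random digraphs at any density.

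There are two obstacles. All eigenvalues must be treated together, although a node may have only about $\log n$ neighbors. Moreover, each row of a column stochastic matrix is determined by the other rows, so it cannot be resampled. We show that additive relations among the entries of an eigenvector make whole groups of eigenvector equations redundant, and we resample these groups with all out-degrees held fixed.

Exchanging equations for more probable ones is an idea of Kahn, Komlós and Szemerédi [14]. Our Fourier estimate follows Halász [15]. The last step reshuffles the neighbors of two nodes, a device used for Laplacians in [10], [16].

## II. Notation and Preliminaries

### A. Notation

A digraph $\mathcal G$ has node set $\mathcal V=\{1,\dots,n\}$ and no loops. We write $i\to a$ when $a$ receives from $i$. The in-neighborhood of $a$ is $\mathcal N_a^-$, and $\bar{\mathcal N}_a=\mathcal N_a^-\cup\{a\}$. The out-degree of $i$ is $d_i^+$.

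For $x\in\mathbb C^n$ and $S\subseteq\mathcal V$, put $x(S)=\sum_{i\in S}x_i$. A *level set* of $x$ is a set $\{i:x_i=v\}$. The coordinate vectors are $e_j$, and $\mathbf 1$ is the all-ones vector. Eigenvectors are complex, and they are right eigenvectors unless stated otherwise. All asymptotic estimates are uniform in the edge probability and the weights.

### B. Finite-Time Exact Ratio Consensus (FTERC)

Ratio consensus runs $y^{t+1}=Py^t$ with a column stochastic matrix $P$, once from the data and once from $\mathbf 1$.

**Definition 1.** Let $M_j+1$ be the least degree of a nonzero polynomial $f$ with $e_j^{\mathrm T}f(P)=0$, and let $t_{\max}=\max_j(M_j+1)$. The matrix $P$ is *observable from $j$* if $M_j+1=n$.

In FTERC, node $j$ obtains the average from its first $M_j+1$ samples of the two runs [1], [4].

**Lemma 1.**

(a) If every eigenvector $u$ of $P$ has $u_j\ne0$, then $P$ is observable from $j$.

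(b) Let $P$ be column stochastic and observable from $j$. Then $P$ and $y_j^0,\dots,y_j^{n-1}$ determine $y^0$. In contrast, any values of $y_j^0,\dots,y_j^{n-2}$ are compatible with any value of the average of $y^0$.

*Proof:* The rows $e_j^{\mathrm T}P^t$, $t\ge0$, span a space of dimension $M_j+1$. If $M_j+1<n$, their common kernel is a nonzero invariant subspace. It contains an eigenvector with $u_j=0$, which proves (a).

In (b), the first $n$ of these rows are independent. Suppose $\mathbf 1^{\mathrm T}=e_j^{\mathrm T}f(P)$ with $\deg f\le n-2$. Then $e_j^{\mathrm T}f(P)(P-I)=0$, contradicting $M_j+1=n$. Hence $\mathbf 1^{\mathrm T}$ is independent of the first $n-1$ rows. ■

### C. Sums of Independent Variables

The next lemma is the Kolmogorov–Rogozin inequality, applied after projecting $\mathbb C$ onto a generic real line.

**Lemma 2 ([17]).** Let $\xi_i$ be independent Bernoulli variables whose means are at most $3/4$ and sum to $\sigma>0$. For nonzero complex numbers $x_i$,
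$$\sup_v\Pr\Big[\sum_i\xi_ix_i=v\Big]=O(\sigma^{-1/2}).$$

**Lemma 3.** Fix an integer $q\ge1$ and $\epsilon>0$. For all sufficiently large $N$, every finitely supported probability measure $\nu$ on $\mathbb C$ with atoms at most $1/2$ satisfies
$$\max_v\nu^{*N}(v)\le\epsilon\sum_v\nu^{*q}(v)^2 .$$

*Proof:* Identify the group generated by the support with $\mathbb Z^r$, and let $\phi=|\hat\nu|^2$ on the torus $\mathbb R^r/\mathbb Z^r$. The sum on the right equals $\int\phi^q$, and the left side is at most $\int\phi^{N/2}$.

For independent $X,X'$ with law $\nu$, the function
$$\psi(\zeta):=\sqrt{1-\phi(\zeta)}=2^{-1/2}\big\|e^{2\pi\mathrm i\zeta\cdot(X-X')}-1\big\|_{L^2}$$
is subadditive. Let $A=\{\psi\le1/(2h)\}$ for a positive integer $h$. The $h$-fold sumset of $A$ lies in $\{\phi\ge3/4\}$. This set has measure less than one, because $\int\phi\le1/2$.

Kneser's inequality [18] states that $|A_1+A_2|\ge\min\{1,|A_1|+|A_2|\}$ for nonempty compact subsets of a torus. It gives
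$$h|A|\le|\{\phi\ge3/4\}|\le(4/3)^q\int\phi^q .$$
Integrating separately over $A$ and its complement, we obtain
$$\int\phi^{N/2}\le\Big[\frac{(4/3)^q}{h}+\Big(1-\frac1{4h^2}\Big)^{N/2-q}\Big]\int\phi^q .$$
Choose $h$ large, and then $N$ large. ■

## III. Main Results

We consider the following networks and weights.

**Assumption 1.** Each of the $n(n-1)$ possible edges of $\mathcal G$ is present independently with probability $p\le1/2$.

**Assumption 2.** For $a\ne i$, the entry $P_{ai}$ equals $\omega_i$ if $i\to a$ and is zero otherwise. In addition, one of the following holds.

- *Stochastic case:* $\omega_i>0$ is a prescribed function of $(n,i,d_i^+)$, and $P_{ii}=1-d_i^+\omega_i\ge0$.
- *Adjacency case:* $\omega_i=1$ and $P_{ii}=0$ for all $i$.

Put $d=np$. If $d<0.99\ln n$, then $\mathcal G$ is strongly connected with probability at most
$$\big(1-(1-p)^{n-1}\big)^n\le\exp(-n^{0.01}/2)\tag{1}$$
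for large $n$. In Subsections A–D, we therefore assume that $d\ge0.99\ln n$ and that $n$ is large. Fix
$$\eta=e^{-30},\quad\gamma=\frac\eta{50},\quad\delta=\frac\gamma{16000},\quad q=120,$$
$$K=\tfrac1{10}\ln\ln n,\quad m_0=\lceil K/p\rceil,\quad L=\lceil3\ln n\rceil .$$
Note that $m_0=o(n)$.

### A. Typical Digraphs

A *pair* always means one of the sets $\{1,2\},\{3,4\},\dots$. For a pair $\{a,b\}$, let $\Delta_{ab}$ be the set of other nodes that send to exactly one of $a,b$. The pair is *heavy* if $|\Delta_{ab}|\ge3\ln n+d/5$.

For $B\subseteq\mathcal V$, let $X_B$ be the set of nodes with more than $\min\{0.7|B|,6d\}$ out-neighbors in $B$. Put $r_m=\min\{d/40,\,30\ln(en/m)\}$.

**Definition 2.** A digraph is *typical* if it has the following properties.

- **(T1)** All in-degrees and out-degrees are at most $6d$. At most $\sqrt n$ nodes have in-degree below $d/10$.
- **(T2)** If $1\le|S|\le m_0$, some node outside $S$ has exactly one in-neighbor in $S$.
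- **(T3)** If $|S|=m_0$, at least two nodes outside $S$ have no in-neighbor in $S$, and at most $\delta n/8$ nodes have fewer than $K/2$ in-neighbors in $S$.
- **(T4)** If $|Y|\le\eta n/d$, then $\sum_{a\in Y}|\bar{\mathcal N}_a|-\big|\bigcup_{a\in Y}\bar{\mathcal N}_a\big|\le|Y|d/100$.
- **(T5)** If $|B|\ge n^{0.6}$, then $|X_B|\le r_{|B|}$.
- **(T6)** At least $n^{0.67}$ pairs are heavy.

**Lemma 4.** The probability that $\mathcal G$ is strongly connected and not typical is $O(n^{-0.08})$.

*Proof:* **(T1)** By Chernoff's bounds, a given degree exceeds $6d$ with probability at most $e^{-4d}$. It is below $d/10$ with probability at most $e^{-0.66d}\le n^{-0.65}$. Apply a union bound and Markov's inequality, respectively.

**(T2)** Let $|S|=m$. Suppose first that $d\le3\ln n$ and $m\le\sqrt n$. Strong connectivity forces at least $m$ edges to start in $S$. Take $y=n^{0.1}$, so that $mpy^2=o(1)$. A variable $\xi\sim\mathrm{Bin}(m,p)$ satisfies
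$$\mathbb E[y^\xi;\xi\ne1]\le(1-p)^m+(mpy)^2\le1-(1-o(1))mp .$$
By the exponential Markov inequality, the probability that $S$ violates (T2) and at least $m$ edges start in $S$ is at most
$$y^{-m}(1+py)^{m^2}\,\mathbb E[y^\xi;\xi\ne1]^{\,n-m}\le n^{-(1.09-o(1))m}.$$
These sets contribute $O(n^{-0.08})$ in total.

Now suppose that $d>3\ln n$ or $m>\sqrt n$. The expected number of violating sets of size $m$ is
$$\binom nm\big(1-mp(1-p)^{m-1}\big)^{n-m}\le e^{-mg},\qquad g=(1-o(1))de^{-2p(m-1)}-\ln\frac{en}m .$$
If $p(m-1)\le0.05$, then $g\ge0.3\ln n$. Otherwise $m>0.05n/d$, while $p(m-1)\le K$. Then $g\ge d^{0.7}$ and $mg\ge0.05n^{0.7}$. The sum over $m$ is $O(n^{-0.3})$.

**(T3)** The nodes outside $S$ behave independently. Each has no in-neighbor in $S$ with probability at least $e^{-2K-1}$. The first claim thus fails for $S$ with probability $\exp(-\Omega(n/(\ln n)^{1/5}))$, and there are at most $\exp(n/\sqrt{\ln n})$ sets $S$.

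Each outside node has fewer than $K/2$ in-neighbors in $S$ with probability at most $e^{-K/8}$. Hence the second claim fails for some $S$ with probability at most $4^ne^{-K\delta n/80}$.

**(T4)** Mark the nodes of $Y$. Reveal their in-neighborhoods one at a time, marking every node encountered. The left side of (T4) counts the revealed edges that start at an already marked node. Stop if more than $7d|Y|$ nodes are marked, which cannot happen under (T1). The stopped count is dominated by $\mathrm{Bin}(\lfloor7d|Y|^2\rfloor,p)$.

With $y=|Y|p\le\eta$, the union bound over sets of a given size is at most
$$\big[(ed/y)(700ey)^{d/100}\big]^{|Y|}\le n^{-0.2|Y|}.$$

**(T5)** Let $m=|B|$, and let $r$ be the least integer above $30\ln(en/m)$. By Hoeffding's inequality, the probability that, for some $B$ of size $m$, some $r$ nodes each have more than $0.7m$ out-neighbors in $B$ is at most
$$\binom nm n^re^{-0.08mr}\le e^{-0.04mr}.$$
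Together with (T1), this settles the case $d\ge\sqrt n$. If $d<\sqrt n$, then (T1) makes $X_B$ empty.

**(T6)** The sizes $|\Delta_{ab}|$ are independent with law $\mathrm{Bin}(n-2,2p(1-p))$. Write $d=\tau\ln n$. If $\tau\ge2$, a pair is heavy with probability $1-o(1)$. If $\tau\le2$, Stirling's formula bounds this probability below by $n^{-I-o(1)}$, where
$$I=\sigma\ln\frac\sigma{2\tau}-\sigma+2\tau,\qquad\sigma=\max\{3+\tau/5,\,2\tau\}.$$
The function $I$ is nonincreasing in $\tau$ and is below $0.316$ at $\tau=0.99$. So at least $n^{0.68}$ heavy pairs are expected, and Chernoff's bound applies. ■

**Lemma 5.** In a typical digraph, the following hold.

(a) If $|U|\ge(1-\gamma)n$, at most $\eta n/(2d)$ nodes have in-degree at least $d/10$ and fewer than $d/20$ in-neighbors in $U$.

(b) Every $Y$ with $|Y|\le\eta n/d$ has an ordering $\prec$ in which the disjoint sets $Q_a=\mathcal N_a^-\setminus\bigcup_{b\prec a}\bar{\mathcal N}_b$ satisfy $|\mathcal N_a^-\setminus Q_a|\le d/50$.

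*Proof:* (a) Each such node has more than $d/20$ in-neighbors outside $U$. This is impossible if $d>\eta n$. Otherwise, if (a) failed, we could select a set $Y$ of such nodes with $\eta n/(2d)<|Y|\le\eta n/d$. By (T4), they would have at least $|Y|d/25>\gamma n$ distinct in-neighbors outside $U$, a contradiction.

(b) By (T4), there are at most $|Y|d/50$ incidences $i\in\bar{\mathcal N}_a$, $a\in Y$, for which $i$ also lies in another $\bar{\mathcal N}_b$, $b\in Y$. Some $a$ has at most $d/50$ of them. Put this node last and repeat. ■

### B. Trading Relations for Node Equations

Substituting $x_i=\omega_iu_i$ turns $Pu=zu$ into the equations $\ell_a(z)x=0$, where
$$\ell_a(z)x=x(\mathcal N_a^-)-c_a(z)x_a\tag{2}$$
and $c_a(z)=(z-P_{aa})/\omega_a$. We also need left eigenvectors and rows of the resolvent, so we work slightly more generally.

**Definition 3.** A *system* consists of $n$ linear forms (2), where each $c_a$ is a polynomial of degree exactly one. In a system of *type I*, $c_a$ is a prescribed function of $a$ and its out-degree. In a system of *type II*, it is a prescribed function of $a$ and its in-degree. The term $x(\mathcal N_a^-)$ may be omitted at one prescribed node, called *exceptional*.

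A *solution* is $(\lambda,x)$ with $x\ne0$ and $\ell_a(\lambda)x=0$ for all $a$. It is *minimal* if no solution with the same $\lambda$ has support strictly contained in that of $x$. The determinant of a system has degree $n$, so only finitely many $\lambda$ occur.

Let $F(x)$ be a largest level set of $x$. Here and below, ties between sets are broken by a fixed order. A solution is *spread* if $|\operatorname{supp}x|\ge m_0$ in type I, or if $|F(x)|\le n-m_0$ in type II.

Let $\mathcal R$ be a list of $s$ linear forms that do not involve $z$, and let $Z,B\subseteq\mathcal V$ satisfy $|B|=s+|Z|$. Form the $n\times n$ matrix $T(z)$ with rows
$$\mathcal R,\qquad e_i^{\mathrm T}\ (i\in Z),\qquad\ell_a(z)\ (a\notin B).$$
Call $(\lambda,x)$ a *candidate* for $(\mathcal R,Z,B)$ if $\det T\not\equiv0$, $x\neq0$ and $\ker T(\lambda)=\mathbb Cx$. Up to scaling of $x$, there are at most $n$ candidates.

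**Lemma 6.** Let $(\lambda,x)$ be a minimal solution, and let the $s$ forms in $\mathcal R$ vanish at $x$. Suppose that these forms and $\ell_a(\lambda)$, $a\in Y$, are together linearly independent. Then $(\lambda,x)$ is a candidate for some $(\mathcal R,Z,B)$ with $B\cap Y=\emptyset$.

*Proof:* By minimality, the forms $\ell_a(\lambda)$ and the coordinate forms at the zeros of $x$ span the annihilator of $x$. Use them to extend the given independent family to a basis of this annihilator. Let $Z$ index the coordinate forms used.

Replacing $\lambda$ by $z$ gives an $(n-1)\times n$ matrix of full rank for all but finitely many $z$. Choose a value $z_0$ at which the rank is full and the system has no solution. The kernel vector at $z_0$ violates some equation $\ell_a(z_0)=0$, which cannot be among those used. Append this row.

The resulting matrix is invertible at $z_0$ and has kernel $\mathbb Cx$ at $\lambda$. Exactly $s+|Z|$ node equations remain unused, and they form $B$. ■

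### C. Probability of a Node Equation

Let $\mathcal F_B$ be the $\sigma$-field generated by all out-degrees and by the in-neighborhoods of the nodes outside $B$. For fixed $\mathcal R$ and $Z$, the candidates are $\mathcal F_B$-measurable.

For $U\subseteq\mathcal V$, let $E(x,U)$ count the tuples in $U^{2q}$ that satisfy
$$x_{i_1}+\dots+x_{i_q}-x_{i_{q+1}}-\dots-x_{i_{2q}}=0.\tag{3}$$
Let $U(x)$ minimize $E(x,U)$ subject to $|U|\ge(1-\gamma)n$, and put $\rho(x)=n^{-2q}E(x,U(x))$. These objects do not change when $x$ is scaled.

A node is *weak* for $x$ if it is exceptional or has fewer than $d/20$ in-neighbors in $U(x)$. A nonexceptional node is *attached* to $x$ if:

- in type I, it has at least $K/2$ in-neighbors in $\operatorname{supp}x$;
- in type II, it has at least $K/2$ in-neighbors in $F(x)$ and at least $K/2$ outside $F(x)$.

**Lemma 7.** Fix $B$ with $|B|=m\ge n^{0.6}$ and $a\in B$. Let $(\lambda,x)$ be $\mathcal F_B$-measurable. On the event $|X_B|\le r_m$, the following bounds hold conditionally on $\mathcal F_B$.

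(a) The probability that $\ell_a(\lambda)x=0$ and $a$ is not weak is at most $(2000n/m)^{2q}\rho(x)$.

(b) If $m\ge\gamma n/2$ and $|F(x)|\le\delta n$, that probability is $o(1)\rho(x)$.

(c) If $m\ge\delta n/4$, the probability that $\ell_a(\lambda)x=0$ and $a$ is attached is $o(1)$.

*Proof:* Given $\mathcal F_B$, each node $i$ independently chooses a uniform subset of $B\setminus\{i\}$ of known size. The events $i\to a$ are therefore independent. For $i\notin X_B$, their probabilities $\pi_i$ and odds $\theta_i=\pi_i/(1-\pi_i)$ satisfy
$$\pi_i\le3/4,\qquad\theta_i\le25d/m .$$

**(a)** Put $U'=U(x)\setminus X_B$, $S=\mathcal N_a^-\cap U'$, $k=d/40$ and $\Lambda=1000n/m$. Then $\theta_i\le\Lambda k/n$ on $U'$. Condition also on $\mathcal N_a^-\setminus U'$. The event in question implies $|S|\ge k$ and $x(S)=f(|S|)$ for a known function $f$.

For an integer $N\le k/2$, remove an ordered $N$-tuple from $S$ in all possible ways. This gives
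$$\Pr[x(S)=f(|S|),\ |S|\ge k]=\sum_{|R|\ge k-N}\frac{\Pr[S=R]\;\Sigma_R}{(|R|+1)\cdots(|R|+N)}.\tag{4}$$
Here $\Sigma_R$ is the sum of $\theta_{i_1}\cdots\theta_{i_N}$ over tuples of distinct nodes of $U'\setminus R$ such that
$$x(R)+x_{i_1}+\dots+x_{i_N}=f(|R|+N).\tag{5}$$
Each denominator in (4) is at least $(k/2)^N$.

By Cauchy–Schwarz, at most $E(x,U(x))$ tuples in $U(x)^{2q}$ have a prescribed sum of entries of $x$. With $N=2q$, we get $\Sigma_R\le(\Lambda k)^{2q}\rho(x)$, which proves (a).

**(b)** Now $\Lambda\le2000/\gamma$. Fix $\epsilon>0$, and take a constant $N\ge2q$ as in Lemma 3 with $2^{-N}\le\epsilon$. Let $\Theta_R=\sum_{i\in U'\setminus R}\theta_i$.

If $\Theta_R\le k/4$, then $\Sigma_R\le(k/4)^{N-2q}(\Lambda k)^{2q}\rho(x)$. These terms contribute at most $2^{-N}(4\Lambda)^{2q}\rho(x)$ to (4).

If $\Theta_R>k/4$, draw $i\in U'\setminus R$ with probability $\theta_i/\Theta_R\le4\Lambda/n$, and let $\nu$ be the law of $x_i$. Its atoms are at most $4\Lambda\delta\le1/2$, and $\sum_v\nu^{*q}(v)^2\le(4\Lambda)^{2q}\rho(x)$. Lemma 3 gives
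$$\Sigma_R\le\epsilon(4\Lambda)^{2q}\rho(x)\,\Theta_R^N .$$
For large $n$, $N$ independent draws are distinct with probability at least $1/2$. So $\Theta_R^N$ is at most twice the value that $\Sigma_R$ would have without condition (5). Without that condition, (4) equals $\Pr[|S|\ge k]\le1$.

Altogether, (4) is at most $3\epsilon(4\Lambda)^{2q}\rho(x)$. Since $\epsilon$ is arbitrary, (b) follows.

**(c)** Put $k=K/4$, so that $|X_B|\le r_m\le k$. Remove $X_B$ from the sets in the definition of attachment. An attached node still has at least $k$ in-neighbors in each of them. If one of these sets has $\sum\pi_i\le\sqrt k$, Markov's inequality gives the bound $k^{-1/2}$. Assume otherwise.

In type I, $c_a$ is known, and Lemma 2 gives the bound $O(k^{-1/4})$.

In type II, let $F_1=F(x)\setminus X_B$, on which $x$ has a constant value $v$. Choose $F_2$ disjoint from $F(x)\cup X_B$ with $\sum_{i\in F_2}\pi_i\in[k^{1/8},k^{1/8}+1]$. Put $n_l=|\mathcal N_a^-\cap F_l|$, and condition on the in-neighbors outside $F_1\cup F_2$. The equation becomes
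$$\sum_{i\in\mathcal N_a^-\cap F_2}(x_i-v)=f(n_1+n_2)$$
for a known function $f$.

As a sum of independent Bernoulli variables, $n_1$ has a unimodal law. By Lemma 2, its largest atom is $O(k^{-1/4})$. A unit shift therefore changes this law by $O(k^{-1/4})$ in total variation. Replacing $f(n_1+n_2)$ by $f(n_1)$ changes the probability by $O(k^{-1/4})\,\mathbb En_2=O(k^{-1/8})$. The two sides are then independent, and Lemma 2 gives $O(k^{-1/16})$. ■

**Remark 1.** These bounds multiply. Let $(\lambda,x)$ be $\mathcal F_{B'}$-measurable, and reveal the in-neighborhoods of the nodes of $B'$ one at a time. When $m$ nodes remain, apply Lemma 7 to the remaining set. Its hypothesis on $X_B$ is decided by the past and holds in every typical digraph. Hence the probability that $\mathcal G$ is typical and that the relevant event occurs at every node of $B'$ is at most the product of the bounds over any admissible range of $m\le|B'|$.

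### D. Additive Structure of Solutions

A pair $\{a,b\}$ is *tied* for $x$ if $x_a=x_b$. A set $I$ is *dissociated* if the sums $x(S)$, $S\subseteq I$, are all distinct. A pair is *rich* for $x$ if $\Delta_{ab}$ contains a dissociated set of size $L$.

**Proposition 1.** Fix a system. Outside an event of probability $O(e^{-\sqrt n})$, if $\mathcal G$ is typical, then every minimal spread solution $(\lambda,x)$ has the following properties:

1. $|F(x)|\le\delta n$;
2. $\rho(x)\le2\,q!\,n^{-q}$;
3. fewer than $n^{2/3}$ pairs are tied;
4. fewer than $n^{2/3}$ heavy pairs fail to be rich.

*Proof:* All events below are intersected with the event that $\mathcal G$ is typical.

**Step 1: Level sets.** Suppose that 1 fails, and put $s=\lfloor\delta n\rfloor$. A subset of $F(x)$ of size $s+1$, with least element $i_0$, gives $s$ independent forms $x_i-x_{i_0}$ that vanish at $x$. Apply Lemma 6 with $Y=\emptyset$.

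Since the solution is spread, (T3) shows that at most $\delta n/4+1$ nodes are not attached. The attached nodes of $B$ thus form a set $B'$ with $|B'|\ge3\delta n/4-2$.

There are at most $16^n$ choices for the subset, $Z$, $B$ and $B'$, each with at most $n$ candidates. By Lemma 7(c) and Remark 1, the total probability is at most
$$n\,16^n\,o(1)^{\delta n/4}\le e^{-n}.$$

**Step 2: Short relations.** Suppose that 1 holds and 2 fails. Put $s=\lfloor\gamma n\rfloor$ and $\rho=\rho(x)$. At most $q!\,n^q$ tuples make the form in (3) identically zero. So every set of at least $(1-\gamma)n$ nodes contains at least $\rho n^{2q}/2$ tuples whose form is nonzero and vanishes at $x$.

Given $r<s$ independent forms, choose $r$ coordinates on which they have a nonzero minor. Any nonzero form avoiding these coordinates is independent of them. By induction, at least $(\rho n^{2q}/2)^s$ sequences of $s$ tuples give independent forms vanishing at $x$.

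Apply Lemma 6 to each such sequence, with $Y=\emptyset$. By (T1) and Lemma 5(a), at most $n/\ln n$ nodes are weak. Hence $B$ contains a set $B'$ of exactly $s-\lceil n/\ln n\rceil$ nodes that are not weak.

The indicator of the failure under consideration is therefore at most
$$\sum_{\text{sequences}}\ \sum_{Z,B,B'}\ \sum_{(\lambda,x)}\Big(\frac2{\rho(x)n^{2q}}\Big)^s\,\mathbf 1[\mathcal E].\tag{6}$$
The first sum runs over all $n^{2qs}$ sequences of tuples, and the last runs over candidates satisfying 1 but not 2. The event $\mathcal E$ says that $\mathcal G$ is typical and that every node of $B'$ satisfies its equation and is not weak.

Apply Remark 1 for $n^{0.6}\le m\le|B'|$. There are at least $s-2n/\ln n$ factors. Lemma 7(b) covers at least $\gamma n/3$ of them, and Lemma 7(a) covers the others. We have
$$\prod_{m\le n}(2000n/m)^{2q}\le(2000e)^{2qn},\qquad\rho(x)^{-2n/\ln n}\le e^{2qn},$$
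where the second inequality uses $\rho(x)\ge n^{-q}$. Consequently,
$$\Pr[\mathcal E\mid\mathcal F_{B'}]\le o(1)^{\gamma n/3}(2000e^2)^{2qn}\rho(x)^s .$$
The powers of $\rho(x)$ and of $n^{2q}$ cancel in (6). Its expectation is at most $O(1)^n\,o(1)^{\gamma n/3}\le e^{-n}$.

**Step 3: Relations supplied by pairs.** Suppose that 2 holds and that 3 or 4 fails. Let $Y_0$ be the set of nonexceptional weak nodes with in-degree at least $d/10$. Then $|Y_0|\le\eta n/(2d)$, and there are at most $\sqrt n+1$ other weak nodes.

We construct $s\ge n^{2/3}/10$ forms $\mathcal R$ vanishing at $x$, and sets $Y\subseteq Y_0$ and $C$, such that:

- $\mathcal R$ and $\ell_a(\lambda)$, $a\in Y$, are together independent;
- $|Y_0\setminus Y|+|C|=o(s)$;
- $C$ is specified by one of at most $n^{4s}$ descriptions, and $\mathcal R$ is determined by that description and the in-neighborhoods of the nodes of $C$.

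Independence will follow from one observation. In an ordering from Lemma 5(b), choose a *pivot* $i_a\in Q_a$ for each $a\in Y$. On the pivot coordinates, the forms $\ell_a(\lambda)$, $a\in Y$, make a triangular matrix with unit diagonal. So it suffices that the forms in $\mathcal R$ be independent and avoid the pivots.

*If 3 fails,* take $s=\lceil n^{2/3}\rceil$ tied pairs and their forms $x_a-x_b$. Put $C=\emptyset$ and order $Y_0$ by Lemma 5(b). The disjoint sets $Q_a$ have at least $0.08d$ elements each. At most $25s/d$ of them lie inside the union of the chosen pairs. Let $Y$ consist of the other nodes of $Y_0$, with pivots outside that union. There are at most $n^s$ descriptions.

*If 4 fails,* take $h=\lceil n^{2/3}/d\rceil$ heavy pairs that are not rich. Let $C$ be their union, and put $s=h\lceil d/10\rceil$.

- If $d\le n^{2/3}$, then $|Y_0\cup C|\le\eta n/d$. Order $Y_0\cup C$ by Lemma 5(b), put $Y=Y_0$, and choose its pivots. For each chosen pair, let $W_{ab}$ be $\Delta_{ab}\cap(Q_a\cup Q_b)$ with the at most two pivots in it removed.
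- If $d>n^{2/3}$, then $h=1$ and $|Y_0|\le n^{1/3}$. Put $Y=\emptyset$ and $W_{ab}=\Delta_{ab}$.

In both cases, the sets $W_{ab}$ are disjoint, avoid the pivots, and have at least $3\ln n+d/5-d/25-2$ elements.

Let $I$ be a maximal dissociated subset of $W_{ab}$. The pair is not rich, so $|I|\le3\ln n$. By maximality, each $i\in W_{ab}\setminus I$ satisfies a relation
$$x_i=\sum_{l\in I}\epsilon_{il}x_l,\qquad\epsilon_{il}\in\{-1,0,1\}.$$
Take $\lceil d/10\rceil$ such relations from each chosen pair. They are independent, because each has a variable of its own.

To describe them, list the pairs, mark the positions of $I$ and of the selected nodes within each ordered set $\Delta_{ab}$, and give the coefficients. Since $|\Delta_{ab}|\le12d$, the number of descriptions is at most
$$n^h\,3^{12dh}\,3^{3s\ln n}\le n^{4s}.$$

**Step 4: Counting.** In either case, apply Lemma 6 and put $\beta=|B|=s+|Z|$. Remove from $B$ the weak nodes and the nodes of $C$. Since $B\cap Y=\emptyset$, the remaining set $B'$ has at least $\beta/2$ elements. For a fixed description and fixed $Z,B,B'$, the candidates are $\mathcal F_{B'}$-measurable.

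For given $\beta$, the number of descriptions, sets and candidates is at most
$$n^{4s}\cdot n^{\beta-s}\cdot(2n)^\beta\cdot n\le n^{6\beta}.$$
For a candidate satisfying 2 and for $\beta/4\le m\le\beta/2$, Lemma 7(a) gives the bound
$$O(n^{2q/3}n^{-q})=O(n^{-40})\le n^{-35}.$$
There are at least $\beta/5$ such values of $m$. The total probability in each case is at most $\sum_{\beta\ge n^{2/3}/10}n^{6\beta-7\beta}=O(e^{-\sqrt n})$. ■

### E. Observability from Every Node

We can now prove the main theorem.

**Theorem 1.** There is an absolute constant $n_0$ such that, under Assumptions 1–2 and for $n\ge n_0$,
$$\Pr\big[\mathcal G\text{ is strongly connected and some eigenvector of }P\text{ has a zero entry}\big]\le n^{-1/13}.$$
Outside this event, strong connectivity implies $M_j+1=n$ for every node $j$, and hence $t_{\max}=n$.

*Proof:* By (1), assume $d\ge0.99\ln n$. The reversed digraph has the same law as $\mathcal G$. We use the following $n+2$ systems.

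1. The system (2) for right eigenvectors, which has type I on $\mathcal G$.
2. The equations $\sum_{a:\,i\to a}w_a-c_i(z)w_i=0$ for left eigenvectors. On the reversed digraph, they have type II in the stochastic case and type I in the adjacency case.
3. For each $j$, the preceding system with equation $j$ replaced by $(z-n)w_j=0$. Its solutions at $z=n$ are the multiples of $\tilde w$, where $\tilde w^{\mathrm T}=e_j^{\mathrm T}(nI-P)^{-1}$.

Let $\mathcal T$ be the event that $\mathcal G$ is strongly connected, that it and its reverse are typical, and that the conclusion of Proposition 1 holds for all these systems. By Lemma 4, strong connectivity without $\mathcal T$ has probability $O(n^{-0.08})$.

Assume that $\mathcal T$ holds and that an eigenvector with eigenvalue $\lambda$ vanishes at $j$. Then
$$\mathcal K=\{x:\ x_j=0,\ \ell_a(\lambda)x=0\text{ for all }a\}\ne\{0\}.$$
Fix in advance a rule that selects a nonzero vector of minimal support from every nonzero subspace of $\mathbb C^n$. Let $x$ be the vector selected from $\mathcal K$. Then $(\lambda,x)$ is a minimal solution. Let $w$ be a left eigenvector for $\lambda$ of minimal support.

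**The three solutions are spread.** A right eigenvector supported on at most $m_0$ nodes would violate the equation of the node supplied by (T2). The same argument on the reversed digraph applies to $w$. All entries of $\tilde w^{\mathrm T}=\sum_{t\ge0}n^{-t-1}e_j^{\mathrm T}P^t$ are positive by strong connectivity. This settles $x$, and it also settles $w$ and $\tilde w$ in the adjacency case.

In the stochastic case, $\lambda\ne1$ by the Perron–Frobenius theorem. Suppose that $w$ or $\tilde w$ equals a constant $v$ outside a set $S$ of size $m_0$. By (T3) for the reversed digraph, some $i\notin S\cup\{j\}$ has no out-neighbor in $S$. Since column $i$ of $P$ sums to one, equation $i$ gives $v=\lambda v$ or $v=nv$, respectively. Thus $v=0$, contradicting the support bounds above.

Proposition 1 therefore applies to all three vectors. Let $H\ge n^{0.67}$ be the number of heavy pairs. At least $H-3n^{2/3}\ge H/2$ of them satisfy
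$$\{a,b\}\text{ is rich for }x,\qquad w_a\ne w_b,\qquad\tilde w_a\ne\tilde w_b.\tag{7}$$

**Merging two equations.** For a pair $\{a,b\}$, let $T_{jab}(z)$ be the $n\times n$ matrix with rows
$$e_j^{\mathrm T},\qquad\ell_a(z)+\ell_b(z),\qquad\ell_i(z)\ (i\ne a,b).$$
It is $\mathcal F_{\{a,b\}}$-measurable, because this $\sigma$-field records how many edges each node sends into $\{a,b\}$. The set of heavy pairs and $\Delta_{ab}$ are measurable as well.

Suppose that (7) holds. We have $\sum_iw_i\ell_i(\lambda)=0$. So every $x'\in\ker T_{jab}(\lambda)$ satisfies $(w_a-w_b)\ell_a(\lambda)x'=0$, and therefore
$$\ker T_{jab}(\lambda)=\mathcal K .$$
Similarly, $\sum_i\tilde w_i\ell_i(n)$ is a multiple of $e_j^{\mathrm T}$. Hence every vector in $\ker T_{jab}(n)$ satisfies all the equations at $z=n$. Since $n$ is not an eigenvalue of $P$, this kernel is zero. Thus $\det T_{jab}\not\equiv0$.

**Reshuffling the pair.** Define $\mathcal A_{jab}$ to be the following event: $\det T_{jab}\not\equiv0$, and for one of its roots $\lambda'$, the vector $x'$ selected from $\ker T_{jab}(\lambda')$ makes the pair rich and satisfies $\ell_a(\lambda')x'=0$. We have just shown that (7) implies $\mathcal A_{jab}$.

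Given $\mathcal F_{\{a,b\}}$, there are at most $n$ roots, and their selected vectors are fixed. Each node of $\Delta_{ab}$ sends its edge to $a$ or to $b$ by an independent fair choice. If the pair is rich for $x'$, condition on the choices outside a dissociated set of size $L$. At most one of the remaining $2^L$ choices satisfies equation $a$. Hence
$$\Pr[\mathcal A_{jab}\mid\mathcal F_{\{a,b\}}]\le n2^{-L}.$$
Reading the expression below as zero when $H=0$, we obtain
$$\Pr[\mathcal T,\ \text{some eigenvector vanishes at }j]\le\mathbb E\Big[\frac2H\sum_{\{a,b\}\text{ heavy}}\mathbf 1[\mathcal A_{jab}]\Big]\le2n2^{-L}.$$

Summing over $j$ bounds the probability in the theorem by $2n^{2-3\ln2}+O(n^{-0.08})$. Since $3\ln2-2>0.079>1/13$, the bound follows. The last assertion is Lemma 1(a). ■

**Corollary 1.** Let the weights satisfy Assumption 2.

(a) Let $np=\ln n+c_n$ in Assumption 1. The probability that $\mathcal G$ is strongly connected and $P$ is observable from every node tends to $e^{-2e^{-c}}$ if $c_n\to c\in\mathbb R$. It tends to one if $c_n\to\infty$.

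(b) Add the possible edges one at a time in uniformly random order. With probability tending to one, the matrix $P$ of the first strongly connected digraph is observable from every node.

*Proof:* The limits in (a) are those of the probability of strong connectivity [19], so Theorem 1 gives (a).

For (b), let $\mathcal G_m$ be the digraph with $m$ edges. With probability tending to one, strong connectivity begins at the first $m$ for which all in-degrees and out-degrees are positive, and this $m$ satisfies $|m-n\ln n|\le n\ln\ln n$ [19], [20]. Let $\chi$ be the indicator of the event in Theorem 1, and let $D_1$ count the in-degrees and out-degrees equal to one.

Given $\mathcal G_m$, the last edge is uniform among its $m$ edges. At most $D_1$ of them could have removed the last zero degree. The failure probability is thus at most
$$o(1)+\sum_m\frac1m\,\mathbb E[(\chi D_1)(\mathcal G_m)],\tag{8}$$
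where $m$ runs over the window above.

Put $N=n(n-1)$ and $J=\{p:|np-\ln n|\le2\ln\ln n\}$. For each such $m$, concentration of the beta distribution gives
$$\int_J\Pr[\mathrm{Bin}(N,p)=m]\,dp\ge\frac1{2(N+1)}.$$
So the sum in (8) is at most $O(n)\int_J\mathbb E_p[\chi D_1]\,dp$, where $\mathbb E_p$ refers to Assumption 1.

For $p\in J$, the variable $D_1$ is a sum of two binomial variables with means $O(\ln^3n)$. Cauchy–Schwarz and Theorem 1 give $\mathbb E_p[\chi D_1]=O(n^{-1/26}\ln^3n)$. Since $J$ has length $4\ln\ln n/n$, (8) tends to zero. ■

**Remark 2.** In the stochastic case, Lemma 1(b) shows that the delay is not caused by the Hankel procedure used in FTERC. On the networks covered by Theorem 1, no rule can compute the exact average from a node's first $n-1$ samples, even with full knowledge of $P$. With one more sample, a node that knows $P$ can recover every input. The lower bound concerns a node's own samples. It does not cover protocols that forward data or store incoming messages separately.

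## IV. Examples

*Ratio consensus inside ADMM.* The usual weights $\omega_i=P_{ii}=1/(1+d_i^+)$ satisfy Assumption 2. For $p=1/2$, all labeled digraphs are equally likely, and the diameter is at most two with probability at least $1-n^2(3/4)^{n-2}$. Thus almost every digraph has diameter two and $t_{\max}=n$. On such a digraph, $k$ iterations of the algorithm in [1] after its start-up phase take $kn$ consensus steps. No other prescribed stochastic rule in Assumption 2 avoids this cost.

*Leader selection.* Let $A$ be the adjacency matrix and $\mathcal L=\operatorname{diag}(d_i^+)-A$. The choice $\omega_i=1/n$ gives $P=I-\mathcal L/n$, so Theorem 1 applies to $\mathcal L$. The matrix $\mathcal L^{\mathrm T}$ is the usual consensus Laplacian of the reversed digraph. By duality, if $np-\ln n\to\infty$ and $p\le1/2$, then with probability tending to one the system
$$\dot\xi=-\mathcal L^{\mathrm T}\xi+e_ju$$
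is controllable for every choice of the leader $j$.

*Exceptions.* Strong connectivity alone does not suffice. With the usual weights, two nodes $a,b$ with the same out-neighbors give the eigenvector $e_a-e_b$. Some upper restriction on $p$ is also needed, since the complete digraph has $P=\mathbf 1\mathbf 1^{\mathrm T}/n$ and $t_{\max}=2$.

## V. Conclusions

For random digraphs with $p\le1/2$ and the weights of Assumption 2, observability from every node appears together with strong connectivity, with high probability. As a consequence, the minimal polynomials that govern FTERC typically have the largest possible degree, even when the diameter is two.

The result is asymptotic, and the value of $n_0$ given by the proof is very large. The theorem shows that every eigenspace is one-dimensional, but it does not exclude Jordan blocks. Excluding them, and treating random digraphs of bounded degree, are left for future work.
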